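# Hiding the Network in Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for decentralized online learning protect the loss functions, but their decisions can expose the communication graph, because learners on a well-connected network react sooner. We ask what regret is possible when the decisions must be differentially private (DP) with respect to the links. Let $D_r$ be the largest diameter of a connected graph within $r$ edge changes of the true one. For $n$ learners, convex losses in dimension $d$, and a long enough horizon $T$, we prove upper and lower bounds of order $n\sqrt{D_rT}$ on every graph. For $(\epsilon,0)$-DP and an oblivious adversary, both hold with $r=\widetilde\Theta(d/\epsilon)$. Thus the dimension of the learning problem determines how much of the network must be hidden. For $(\epsilon,\delta)$-DP with small $\delta$, the factor $d$ becomes $\min\{d,\ln(1/\delta)\}$. If the adversary sees the current decisions, then $(\epsilon,0)$-DP makes every network, including the complete graph, as bad as a path. Our main tool is a learner that has the regret of short feedback delay, although the law of its entire decision sequence is at most $e^{\widetilde O(d)}$ times that of a learner with long delay.

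## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners occupy the vertices of a connected graph $\mathcal G=([n],E)$. In round $t$, learner $i$ plays $\mathbf x_i(t)\in\mathcal K\subseteq\mathbb R^d$, receives a convex loss $f_{t,i}$, and talks to its neighbors. Its regret is

$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).$$

Wang et al. (2025) propose an algorithm, PD-FTGL, whose decisions are $(\epsilon,0)$-DP with respect to any one loss. It updates once every $L=\lceil4\ln(nT\sqrt{14n})/\sqrt\rho\rceil$ rounds, where $\rho$ is the spectral gap of the communication matrix. This schedule is visible in the output. On a ball, the first nonzero decision appears in round $2L+1$ almost surely. An observer can therefore distinguish with certainty any two graphs that have different block sizes, even if they differ in one link. A link may record a personal contact or a partnership between institutions, so we ask:

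*How much of the speed of a network can its learners use without revealing its links?*

The learners can hide the graph by always waiting $n-1$ rounds, which gives $O(n^{3/2}\sqrt T)$ regret on every network. To do better, they could choose the waiting time privately. Under pure DP this meets an obstacle. Any behavior that is possible on the complete graph must also occur on the path, with a probability smaller by a factor independent of $T$. On the path, however, the losses to which a fast learner reacts have not yet arrived. Guessing them for $T$ rounds succeeds with exponentially small probability.

We determine when this obstacle can be overcome. Let $D_r(\mathcal G)$ be the largest diameter of a connected graph within $r$ edge changes of $\mathcal G$. The regret of the worst learner is of order $n\sqrt{D_r(\mathcal G)T}$, with the following radii. Here and below, a tilde hides factors polylogarithmic in $n$, $d$, $T$ and $1/\epsilon$.

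- **Oblivious adversary.** The radius is $\widetilde\Theta(\min\{d,\ln(1/\delta)\}/\epsilon)$. In particular, it is $\widetilde\Theta(d/\epsilon)$ under pure DP.
- **Adversary that sees the current decisions.** For $d\ge3$, the radius is $\Theta(\ln(1/\delta)/\epsilon)$. Under pure DP, waiting $n-1$ rounds is optimal on every graph.

The lower bounds apply to each graph separately, even to an algorithm designed to do well on that graph alone.

The hardest of these results is the pure upper bound. Like PD-FTGL, it uses tree-based aggregation. We apply the tree to the Bayesian posterior mean of the best decision, in place of the gradients. An entropy argument shows that all increments of this mean can be hidden together at a total cost of $\widetilde O(d)$. We draw the noise from a log-concave approximation of the posterior, and use isoperimetry to show that it adds nothing to the leading term of the regret, even for nonsmooth losses.

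This upper bound is information-theoretic. The algorithm relays whole loss functions and solves a very large linear program. It also has an additive $\widetilde O(n^2d)$ term, so it matches the lower bound once $T=\widetilde\Omega(n^2d^2)$.

## 2. Related Work

We review work on privacy and delay in online learning, and then work on hiding graphs.

### 2.1. Private and Decentralized Online Learning

Tree-based aggregation (Dwork et al., 2010) underlies many online algorithms that protect a loss function (Jain et al., 2012; Smith & Thakurta, 2013). For that notion of privacy, Asi et al. (2023) separate oblivious from adaptive adversaries. Asi et al. (2026) obtain $\widetilde O(\sqrt T+1/\epsilon)$ regret against oblivious adversaries in every fixed dimension. These guarantees concern a change in one round. A change in one link can alter the available information in all $T$ rounds.

Without privacy, Wan et al. (2024) show that $\widetilde\Theta(n\rho^{-1/4}\sqrt T)$ is the worst-case regret of D-OCO. Recent extensions cover compressed messages (Yang et al., 2026) and unknown feedback delays (Qiu et al., 2026). Yan et al. (2013) study how the topology helps to protect gradients, while Li et al. (2018) and Wang et al. (2025) give DP guarantees for the losses. None of these works protects the graph. We borrow the interleaving and blocking arguments for delayed feedback from Weinberger & Ordentlich (2002), and the use of orthogonal losses from Abernethy et al. (2008).

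### 2.2. Privacy of Graphs

Edge DP goes back to Nissim et al. (2007). The closest problems to ours are protecting the topology of a consensus system (Katewa et al., 2015) and privately releasing the algebraic connectivity (Chen et al., 2021). Topology-hiding computation (Moran et al., 2015) conceals the graph from the participants themselves, given a public bound on its diameter. To our knowledge, the regret cost of hiding the graph has not been studied.

Our choice of the waiting time is an exponential mechanism (McSherry & Talwar, 2007) scored by the distance to a bad input, following Dwork & Lei (2009) and Asi & Duchi (2020). Obtaining pure DP by mixing with a reference distribution is also a known idea (see Lin et al., 2025). Here, a uniform reference on discretized decision sequences would give the radius $\widetilde O(dT/\epsilon)$. We construct a learner and a reference that remove the factor $T$. The construction builds on the Bayesian analysis of regret (Russo & Van Roy, 2016; Bubeck et al., 2015), log-concave projection (Dümbgen et al., 2011), and the isoperimetric bound of Klartag (2023).

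*Table 1. Regret of the worst learner for convex losses. The theorems give the conditions on $T$, $d$ and $\delta$.*

| Reference | Privacy of links | Adversary | Regret | Radius $r$ |
|---|---|---|---|---|
| Wan et al. (2024) | none | adaptive | $\widetilde O(n\rho^{-1/4}\sqrt T)$ | – |
| Fixed delay $n-1$ | $(0,0)$ | adaptive | $O(n^{3/2}\sqrt T)$ | – |
| Theorems 3.6, 3.10 | $(\epsilon,\delta)$ | adaptive | $\Theta(n\sqrt{D_rT})$ | $\Theta(\ln(1/\delta)/\epsilon)$ |
| Theorem 3.10 | $(\epsilon,0)$ | adaptive | $\Omega(n^{3/2}\sqrt T)$ | – |
| Theorems 3.8, 3.9 | $(\epsilon,0)$ | oblivious | $\Theta(n\sqrt{D_rT})$ | $\widetilde\Theta(d/\epsilon)$ |

## 3. Main Results

After the definitions, we present two algorithms and then the lower bounds. The proofs are in the appendix. Throughout, $n,T\ge2$ and $0<\epsilon\le1$.

### 3.1. Assumptions and Definitions

**Assumption 3.1.** The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and lies in the Euclidean ball of radius $R$ about $\mathbf 0$.

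**Assumption 3.2.** Every $f_{t,i}$ is convex and $G$-Lipschitz on $\mathcal K$. We extend it to $\mathbb R^d$ with the same properties.

**Assumption 3.3.** The learners know $\mathcal G$ and share a secret random seed. After receiving its loss in each round, every learner may send one message of any length to each neighbor.

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary is a fixed rule that chooses the losses of round $t$ from the decisions of rounds $1,\dots,t$.

**Definition 3.4.** An algorithm defined on all connected graphs on $[n]$ is $(\epsilon,\delta)$-*topology-private* against a class of adversaries if the following holds. For every adversary in the class, all connected $\mathcal G,\mathcal G'$ that differ in one edge, and every measurable $\mathcal S\subseteq\mathcal K^{n\times T}$, the array $X$ of all decisions satisfies

$$\Pr\nolimits_{\mathcal G}[X\in\mathcal S]\le e^\epsilon\Pr\nolimits_{\mathcal G'}[X\in\mathcal S]+\delta.$$

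**Definition 3.5.** For an integer $r\ge0$, let

$$D_r(\mathcal G)=\max\{\operatorname{diam}(\mathcal G'):\ \mathcal G'=([n],E')\text{ is connected and }|E\triangle E'|\le r\}.$$

**Remark.** As in Wang et al. (2025), the learners are trusted, and the observer sees their decisions but not their messages. If the learners initially know only their neighbors, they can spread the graph and the seed while playing $\mathbf 0$ for $n$ rounds. This adds at most $n^2GR$ to the regret.

We write $\bar f_t=\frac1n\sum_jf_{t,j}$. A single learner is *$L$-delayed* if, for every $t$, the law of its decisions $\mathbf x_1,\dots,\mathbf x_t$ depends only on $\bar f_1,\dots,\bar f_{t-L}$. When $L\ge\operatorname{diam}(\mathcal G)$, the network can run such a learner: every vertex relays what it receives and uses the seed to play the same $\mathbf x_t$. Each $R_{T,i}$ is then $n$ times the regret of that learner.

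Let $N$ be the power of two with $n\le N<2n$. Set $\mathcal L=\{1,2,4,\dots,N\}$, $J=|\mathcal L|$, and $\ell=\ln(ndT)$.

### 3.2. Our Algorithm for Approximate Privacy

Let $\Delta_L(\mathcal G)$ be the least number of edge changes that turns $\mathcal G$ into a connected graph of diameter greater than $L$, or $\infty$ if there is no such graph. The following distribution favors delays that are short and remain feasible after many changes:

$$w_L(\mathcal G)\propto\frac1L\exp\left(\frac\epsilon4\min\{\Delta_L(\mathcal G),r\}\right),\qquad L\in\mathcal L.\tag{1}$$

> **Algorithm 1** Private choice of delay
> 1. Draw $L$ from (1).
> 2. If $L<\operatorname{diam}(\mathcal G)$, play $\mathbf 0$ in all rounds.
> 3. Otherwise, play $\mathbf x_1=\dots=\mathbf x_L=\mathbf 0$ and $\mathbf x_{t+L}=\Pi_{\mathcal K}\big(\mathbf x_t-\frac RG\sqrt{L/T}\,\nabla\bar f_t(\mathbf x_t)\big)$, where $\Pi_{\mathcal K}$ is the Euclidean projection.

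**Theorem 3.6.** *Under Assumptions 3.1–3.3, let $0<\delta\le1/T$ and $r=\lceil4\epsilon^{-1}\ln(6N/\delta)\rceil$. Against adaptive adversaries, Algorithm 1 is $(\epsilon,\delta)$-topology-private and ensures, for every $\mathcal G$ and $i$,*

$$\mathbb E[R_{T,i}]\le6nGR\sqrt{D_r(\mathcal G)T}.$$

**Remark.** The delay is independent of the losses. If step 3 is replaced by an $L$-delayed learner that is DP with respect to the losses, the algorithm has both kinds of privacy. The parameter $\delta$ pays for step 2, which an observer can recognize.

### 3.3. Our Algorithm for Pure Privacy

To remove $\delta$, a slow network must be able to imitate a fast one with non-negligible probability. The next theorem shows that this is possible for a suitable fast learner. For a learner $P$, let $P_f$ denote the law of its whole decision sequence on the loss sequence $f$.

**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, there is $\kappa=O(d\ell^8)$ with the following property. For every $L\in\mathcal L$, there are an $L$-delayed learner $P^L$ and an $N$-delayed learner $Q^L$ such that, for every fixed sequence $f=(\bar f_1,\dots,\bar f_T)$,*

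$$P^L_f\le e^\kappa Q^L_f\quad\text{as measures},$$

*and the expected regret of $P^L$ on $f$ is at most $GR\sqrt{LT}+O(GRnd\ell^7)$.*

**Remark.** The leading term is the usual bound for gradient descent with delay $L$, with no extra factor. To describe the construction, fix a prior on the losses and let $\mathbf m_t$ be the posterior mean of the best decision after round $t$. Playing $\mathbf m_{t-L}$ has Bayesian regret at most $GR\sqrt{LT}$. A slow learner knows only an older mean $\mathbf m_s$. We split $\mathbf m_{t-L}-\mathbf m_s$ into dyadic increments and encode each in the bias of one random vector. The slow learner draws the same vectors without bias. The minimax theorem then removes the prior.

Let $Q$ be the learner that picks $L\in\mathcal L$ uniformly and runs $Q^L$. It can be run on every connected graph.

> **Algorithm 2** Private choice of delay with imitation
> 1. With probability $1/T$, run $Q$ for all rounds and stop.
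> 2. Otherwise, draw $L$ from (1).
> 3. If $L\ge\operatorname{diam}(\mathcal G)$, run $P^L$. If not, run $Q$.

**Theorem 3.8.** *Under Assumptions 3.1–3.3, let*

$$r=\left\lceil4\epsilon^{-1}\big(\kappa+\ln(16NJT/\epsilon)\big)\right\rceil=\widetilde O(d/\epsilon).$$

*Against oblivious adversaries, Algorithm 2 is $(\epsilon,0)$-topology-private and ensures, for every $\mathcal G$ and $i$,*

$$\mathbb E[R_{T,i}]\le5nGR\sqrt{D_r(\mathcal G)T}+O(GRn^2d\ell^7).$$

### 3.4. Lower Bounds

In this subsection, $\mathcal K$ is the ball of radius $R$. Both bounds use linear losses and hold for all algorithms allowed by Assumption 3.3. We read $\ln(1/0)$ as $\infty$.

**Theorem 3.9.** *Let $0\le\delta\le1/(64n^4T)$ and $r=\lfloor\epsilon^{-1}\min\{d/16,\frac12\ln(1/\delta)\}\rfloor$. Suppose an algorithm is $(\epsilon,\delta)$-topology-private against oblivious adversaries. For every connected $\mathcal G$, there are a learner $i$ and an oblivious adversary such that*

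$$\mathbb E[R_{T,i}]\ge\frac{nGR}{28}\sqrt{\min\{D_r(\mathcal G),T\}\,T}.$$

**Theorem 3.10.** *Let $d\ge3$, and let the integer $r\ge0$ satisfy $re^{r\epsilon}\delta\le1/8$ and $T\ge18n(r\epsilon+1)$. Suppose an algorithm is $(\epsilon,\delta)$-topology-private against adaptive adversaries. For every connected $\mathcal G$, there are a learner $i$ and an adaptive adversary such that*

$$\mathbb E[R_{T,i}]\ge\frac{nGR}{48}\sqrt{D_r(\mathcal G)T}.$$

**Remark.** Suppose $T\ge18n(\epsilon n^2+1)$ and $\delta\le1/(64n^4T)$. Then Theorem 3.10 allows $r=\min\{n^2,\lfloor\ln(1/\delta)/(2\epsilon)\rfloor\}$. Since $D_{n^2}(\mathcal G)=n-1$, the case $\delta=0$ gives $\Omega(n^{3/2}\sqrt T)$ regret on every graph. Hence Theorem 3.8 cannot extend to adaptive adversaries.

The radii in Theorems 3.8 and 3.9 differ by a polylogarithmic factor, and $D_r$ may grow sharply between them. The precise conclusion for $T=\widetilde\Omega(n^2d^2)$ is as follows. On every graph, the worst-case regret of Algorithm 2 is at most a constant times that of any pure algorithm whose $\epsilon$ is smaller by this polylogarithmic factor. For the following families, the regrets also match at the same $\epsilon$.

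**Corollary 3.11.** *For oblivious adversaries and $T=\widetilde\Omega(n^2d^2)$, the optimal regret of the worst learner on $\mathcal G$ under $(\epsilon,0)$-topology privacy is $\widetilde\Theta(nGR\sqrt{\min\{n,\tau\}T})$, where*

- *$\tau=1+d/(n\epsilon)$ for the complete graph;*
- *$\tau=d/\epsilon$ for graphs of bounded degree and logarithmic diameter, such as expanders;*
- *$\tau=hd/\epsilon$ for a spider, that is, paths of equal length $h$ joined at one endpoint.*

**Remark.** Wang et al. (2025) show that the costs of the network and of protecting the losses can be made additive. The spider shows that this fails for the links, where the diameter and $d/\epsilon$ multiply.

## 4. Conclusion and Future Work

A network that hides its links must learn at the rate of the slowest connected network within a certain number of edge changes. We have determined that number up to polylogarithmic factors, for pure and approximate privacy and for both types of adversary. Three questions remain. The first is whether Theorem 3.7 has an efficient version that uses only gradients. The second is the optimal regret under pure privacy for short horizons and for strongly convex losses. The third is whether the guarantee of Theorem 3.8 can be combined with pure privacy of the losses, which Algorithm 2 does not provide.

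## A. Proof of Theorem 3.6

We begin with three properties of the distribution (1).

**Lemma A.1.** *For connected graphs $\mathcal G,\mathcal G'$ that differ in one edge, $w_L(\mathcal G)\le e^{\epsilon/2}w_L(\mathcal G')$. Moreover,*

$$\sum_Lw_L(\mathcal G)\sqrt L\le5\sqrt{D_r(\mathcal G)},\qquad\sum_{L<\operatorname{diam}(\mathcal G)}w_L(\mathcal G)\le\beta:=2Ne^{-\epsilon r/4}.$$

*Proof.* One edge changes $\min\{\Delta_L,r\}$ by at most one. It therefore changes each unnormalized weight, and their sum, by a factor of at most $e^{\epsilon/4}$.

Let $L^*$ be the least element of $\mathcal L$ with $L^*\ge D_r(\mathcal G)$. Then $L^*<2D_r(\mathcal G)$ and $\Delta_{L^*}>r$. Hence $w_L\le w_L/w_{L^*}\le L^*/L$ for every $L$, and

$$\sum_Lw_L\sqrt L\le\sqrt{L^*}\Big(1+\sum_{j\ge1}2^{-j/2}\Big)\le5\sqrt{D_r(\mathcal G)}.$$

If $L<\operatorname{diam}(\mathcal G)$, then $\Delta_L=0$ and $w_L\le(N/L)e^{-\epsilon r/4}$. Summing over these $L$ proves the last claim. ∎

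In Theorem 3.6 we have $\beta\le\delta/3$. Fix an adversary. Consider an ideal algorithm that draws $L$ from (1) and performs step 3 whether or not the graph permits it. Its output depends on the graph only through $L$, so it is $(\epsilon/2,0)$-private. On each graph it is within total variation distance $\beta$ of Algorithm 1. Thus Algorithm 1 is private with parameters $\epsilon/2$ and $(1+e^{\epsilon/2})\beta\le\delta$.

Step 3 interleaves $L$ copies of online gradient descent with step size $\gamma=\frac RG\sqrt{L/T}$. On every loss sequence, their total regret is at most

$$\frac{LR^2}{2\gamma}+\frac{\gamma G^2T}2=GR\sqrt{LT}.$$

Step 2 contributes at most $\beta nGRT\le nGR$ to $\mathbb E[R_{T,i}]$. Lemma A.1 completes the proof. ∎

## B. Proof of Theorem 3.7

Fix $L$ and write $f_t$ for $\bar f_t$. By passing to the span of $\mathcal K$, we may assume that $\mathcal K$ has nonempty interior.

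### B.1. Reduction to a Known Prior

By the Arzelà–Ascoli theorem, the convex $G$-Lipschitz functions on $\mathcal K$ that vanish at $\mathbf 0$ contain a finite $(GR/T)$-net $\mathcal H$ in the uniform norm. Replacing each $f_t-f_t(\mathbf 0)$ by a nearest element of $\mathcal H$ changes the regret by at most $2GR$. Rounding decisions to a finite $(R/T)$-net $\mathcal X\subseteq\mathcal K$ changes it by at most $GR$.

Consider the pairs $(P,Q)$ of stochastic kernels from $\mathcal H^T$ to $\mathcal X^T$ such that $P$ is $L$-delayed, $Q$ is $N$-delayed, and $P_f\le e^\kappa Q_f$ for all $f$. These conditions are linear, so the pairs form a nonempty polytope. Each such kernel can be run online by sampling $\mathbf x_t$ from its conditional law given the earlier decisions.

Expected regret is linear in $P$. By the minimax theorem, it suffices to find, for each prior on $\mathcal H^T$, a pair whose regret averaged over that prior satisfies the bound. By continuity, we need only consider priors of full support. We fix one and construct learners with decisions in $\mathcal K$. Rounding both in the same way preserves $P_f\le e^\kappa Q_f$.

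### B.2. Three Lemmas

For a log-concave density $g$ with mean $\mathbf m(g)$ and covariance $\Sigma$, write $|\mathbf z|_g=\|\Sigma^{-1/2}\mathbf z\|$ and $\mathcal E_g=\{\mathbf z:|\mathbf z|_g\le1\}$. Klartag (2023) proves that every isotropic log-concave measure on $\mathbb R^d$ has Cheeger constant at least $1/\psi$, where $\psi=O(\sqrt{\ln(2d)})$. In integrated form, this gives

$$g(A)\ge\tfrac12\quad\Longrightarrow\quad g(A+\omega\mathcal E_g)\ge1-\tfrac12e^{-\omega/\psi}\quad\text{for all }\omega\ge0.\tag{2}$$

The following lemmas are proved in Appendix C. The first collects known properties of the log-concave projection.

**Lemma B.1** (Dümbgen et al., 2011). *For every density $p$ on $\mathcal K$, there is an upper semicontinuous log-concave density $g$ on $\mathcal K$ such that $\int p\ln g=\int g\ln g$ and*

$$\int\phi\,g\le\int\phi\,p$$

*for every lower semicontinuous convex $\phi:\mathbb R^d\to(-\infty,\infty]$. In particular, $g$ and $p$ have the same mean. If $p$ is log-concave, then $g=p$.*

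**Lemma B.2.** *There is a universal constant $C_0\ge1$ such that the following hold for all log-concave densities $g,g'$.*

*(a) If $\mathrm{KL}(g'\|g)\le1$, then $|\mathbf m(g')-\mathbf m(g)|_g\le C_0\sqrt{\mathrm{KL}(g'\|g)}$, and $|\mathbf z|_g\le C_0|\mathbf z|_{g'}$ for all $\mathbf z$.*

*(b) If $|\mathbf b|_g\le1/40$, there is a function $h$ with $\|h\|_\infty\le40|\mathbf b|_g$ such that $(1+h)g$ is a density with mean $\mathbf m(g)+\mathbf b$.*

We now set

$$\omega=\psi\ln(JT),\qquad\lambda=\frac1{10J(20\omega+2)},\qquad\eta=\left(\frac\lambda{40C_0^2}\right)^2,\qquad\Gamma=\frac{d\ln T}\eta.\tag{3}$$

Then $1/\eta=O(\ell^5)$ and $\Gamma=O(d\ell^6)$. The third lemma says that scaled noise from an old density costs no more than the uncertainty in the current one.

**Lemma B.3.** *Let $g,g'$ be log-concave densities on $\mathcal K$ with $\mathrm{KL}(g'\|g)\le\eta$. Let $\mathbf Y_1,\dots,\mathbf Y_j$, where $j\le J$, each have density at most $2g$ and satisfy $|\mathbb E\mathbf Y_a-\mathbf m(g)|_g\le1/40$. Put $\boldsymbol\xi=\lambda\sum_a(\mathbf Y_a-\mathbb E\mathbf Y_a)$. Then every convex $G$-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies*

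$$\mathbb Ef(\mathbf m(g')+\boldsymbol\xi)\le\int f\,g'+\frac{4GR}T.$$

### B.3. The Posterior and Its Entropy

Let $\mathbf u^*$ minimize $\sum_tf_t$ over $\mathcal K$. Put $\mathbf u=(1-1/T)\mathbf u^*+\mathbf U/T$, where $\mathbf U$ is uniform on $\mathcal K$ and independent of the losses. Using $\mathbf u$ as the comparator changes the regret by at most $2GR$.

Let $\mathcal F_t=\sigma(f_1,\dots,f_t)$, and let $p_t$ be the conditional density of $\mathbf u$ given $\mathcal F_t$. Let $g_t$ be the density that Lemma B.1 assigns to $p_t$. Their common mean $\mathbf m_t=\mathbb E[\mathbf u\mid\mathcal F_t]$ is a martingale. Define $H_t=-\int g_t\ln g_t$.

Let $a\le b$. We have $p_a=\mathbb E[p_b\mid\mathcal F_a]$, and $-\ln g_a$ is convex. Lemma B.1 therefore gives

$$H_a=-\int p_a\ln g_a=\mathbb E\Big[-\int p_b\ln g_a\,\Big|\,\mathcal F_a\Big]\ge\mathbb E\Big[-\int g_b\ln g_a\,\Big|\,\mathcal F_a\Big].$$

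Equivalently,

$$\mathbb E[\mathrm{KL}(g_b\|g_a)\mid\mathcal F_a]\le H_a-\mathbb E[H_b\mid\mathcal F_a].\tag{4}$$

The density $p_T$ is uniform on a translate of $\mathcal K/T$, so $H_T=\ln\operatorname{vol}(\mathcal K)-d\ln T$. Every $H_t$ is at most $\ln\operatorname{vol}(\mathcal K)$. Thus, on every loss sequence,

$$H_t-H_T\le d\ln T.\tag{5}$$

### B.4. The Two Learners

Both learners play $\mathbf 0$ in the first $N$ rounds. For $z\ge1$, block $z$ consists of the rounds $t\le T$ in $(zN,(z+1)N]$, and its *base time* is $s=(z-1)N$.

For such a round, $0<t-L-s<2N$. The binary expansion of this number splits $(s,t-L]$ into a family $\mathcal I_t$ of at most $J$ aligned dyadic intervals, with lengths in $\mathcal L$. Each pair $(z,I)$ has one random vector $\mathbf Y_{z,I}\in\mathcal K$, drawn when it is first needed. Both learners play

$$\mathbf x_t=\mathbf m_s+\lambda\sum_{I\in\mathcal I_t}(\mathbf Y_{z,I}-\mathbf m_s).\tag{6}$$

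This point lies in $\mathcal K$ because $\lambda J\le1$.

**The slow learner** $Q$ draws all vectors of block $z$ independently from $g_s$. Since $s<t-N$, it is $N$-delayed.

**The fast learner** $P$ draws $\mathbf Y_{z,I}$ from $(1+h_{z,I})g_s$, where $h_{z,I}$ is defined as follows. Call $I=(a,b]$ *active* in block $z$ if

$$\mathrm{KL}(g_a\|g_s)\le\eta\quad\text{and}\quad\mathrm{KL}(g_b\|g_a)\le\eta.$$

If $I$ is not active, set $h_{z,I}=0$. For any $I$, let $c_I=\min\{1,\mathrm{KL}(g_b\|g_a)/\eta\}$. If $I$ is active, two applications of Lemma B.2(a) give

$$\frac{|\mathbf m_b-\mathbf m_a|_{g_s}}\lambda\le\frac{C_0^2\sqrt{\mathrm{KL}(g_b\|g_a)}}\lambda=\frac{\sqrt{c_I}}{40}.$$

By Lemma B.2(b), we can then choose $h_{z,I}$ so that

$$\|h_{z,I}\|_\infty^2\le c_I,\qquad\lambda\big(\mathbb E[\mathbf Y_{z,I}\mid f]-\mathbf m_s\big)=\mathbf m_b-\mathbf m_a.\tag{7}$$

The fast learner also has a stopping rule. Let $\Lambda$ be the product of the factors $1+h_{z,I}(\mathbf Y_{z,I})$ over the vectors drawn so far, and set

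$$q=\lceil\log_2(JT)\rceil,\qquad\kappa_0=2Jq(2\Gamma+1).$$

As soon as $\Lambda>Te^{\kappa_0}$, all later functions $h_{z,I}$ are replaced by zero.

Everything that $P$ uses through round $t$ is determined by $\mathcal F_{t-L}$ and its own draws, so $P$ is $L$-delayed. For fixed $f$, the final value of $\Lambda$ is the density of the vectors under $P$ with respect to their law under $Q$. Each factor is at most $2$, so $\Lambda\le2Te^{\kappa_0}$. Both learners apply the same map (6), and hence

$$P_f\le e^\kappa Q_f,\qquad\kappa=\kappa_0+\ln(2T)=O(d\ell^8).$$

### B.5. The Stopping Rule Is Rarely Used

Fix a length in $\mathcal L$, and list the aligned intervals of that length inside $(0,T]$ in time order. Each $c_I$ lies in $[0,1]$ and is known at the right endpoint of $I$. By (4) and (5), at any endpoint the conditional expectation of the sum of the later $c_I$ is at most $\Gamma$. That sum therefore exceeds $2\Gamma$ with conditional probability at most $1/2$.

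Apply this at time zero and at the first times the running sum exceeds $2\Gamma+1$, $2(2\Gamma+1)$, and so on. Each overshoot is at most one. It follows that the total exceeds $q(2\Gamma+1)$ with probability at most $2^{-q}\le1/(JT)$.

There are $J$ lengths, and each interval is used in at most two blocks. So, with prior probability at least $1-1/T$,

$$\sum_{z,I}\|h_{z,I}\|_\infty^2\le\kappa_0.$$

Fix a loss sequence with this property and run $P$ without the stopping rule. The factors of $\Lambda$ are independent, with means $1+\int h_{z,I}^2g_s\ge1$. Thus $\Lambda$ is a nonnegative submartingale whose final mean is at most $e^{\kappa_0}$. By Doob's inequality, it ever exceeds $Te^{\kappa_0}$ with probability at most $1/T$.

The rule is therefore used with probability at most $2/T$, and it changes the expected regret by at most $4GR$. We ignore it from now on.

### B.6. The Regret

Call a round $t>N$ with base time $s$ *good* if all intervals in $\mathcal I_t$ are active and $\mathrm{KL}(g_t\|g_s)\le\eta$. This event depends only on the losses.

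In a good round, (6) and (7) telescope to $\mathbb E[\mathbf x_t\mid f]=\mathbf m_{t-L}$. Apply Lemma B.3 conditionally on $f$, with $g=g_s$, $g'=g_t$ and $\boldsymbol\xi=\mathbf x_t-\mathbf m_{t-L}$. Together with Lemma B.1, it gives

$$\begin{aligned}\mathbb E[f_t(\mathbf x_t)\mid f]&\le G\|\mathbf m_t-\mathbf m_{t-L}\|+\mathbb E[f_t(\mathbf m_t+\boldsymbol\xi)\mid f]\\&\le G\|\mathbf m_t-\mathbf m_{t-L}\|+\int f_t\,p_t+\frac{4GR}T.\end{aligned}\tag{8}$$

In any other round, $f_t(\mathbf x_t)\le\int f_t\,p_t+2GR$. Since $f_t$ is $\mathcal F_t$-measurable, $\mathbb E\int f_t\,p_t=\mathbb Ef_t(\mathbf u)$.

Martingale increments are orthogonal, and each occurs in at most $L$ of the differences $\mathbf m_t-\mathbf m_{t-L}$. By the Cauchy–Schwarz inequality,

$$\sum_{t>N}\mathbb E\|\mathbf m_t-\mathbf m_{t-L}\|\le\sqrt{TL\,\mathbb E\|\mathbf m_T-\mathbf m_0\|^2}\le R\sqrt{LT}.\tag{9}$$

It remains to count the rounds that are not good. Let $s'=\min\{s+2N,T\}$. A round with base time $s$ is good unless one of at most $2J+1$ divergences $\mathrm{KL}(g_b\|g_a)$, with $s\le a\le b\le s'$, exceeds $\eta$. By (4) and Markov's inequality, this has probability at most $(2J+1)\,\mathbb E[H_s-H_{s'}]/\eta$.

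The windows $(s,s']$ cover each round at most twice. By (5), the expected number of rounds that are not good, including the first $N$, is at most $N+2N(2J+1)\Gamma$. Combining this with (8) and (9), the Bayesian regret is at most

$$GR\sqrt{LT}+2GRN\big(1+2(2J+1)\Gamma\big)+O(GR)=GR\sqrt{LT}+O(GRnd\ell^7).$$

Neither this bound nor $\kappa$ depends on the prior, so Appendix B.1 completes the proof. ∎

## C. Proof of Lemmas B.1, B.2 and B.3

**Lemma B.1.** By Theorem 2.2 of Dümbgen et al. (2011), the functional $g\mapsto\int p\ln g$ has a finite maximum over upper semicontinuous log-concave densities. The maximizer $g$ is unique and is supported in the closed convex hull of the support of $p$. If $p$ is log-concave, then $g=p$ by Gibbs' inequality.

For $a>0$, the density proportional to $g^a$ is log-concave. Stationarity at $a=1$ gives $\int p\ln g=\int g\ln g$.

For a Lipschitz convex $\phi$ and $a\ge0$, the density proportional to $ge^{-a\phi}$ is log-concave. The right derivative of the functional at $a=0$ is $\int\phi g-\int\phi p$, which must be nonpositive. A general $\phi$ is an increasing limit of Lipschitz convex functions, so monotone convergence applies. ∎

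**Lemma B.2.** Let $\mathbf Y\sim g$ and $X=\langle\mathbf v,\mathbf Y-\mathbf m(g)\rangle$, where $\mathbf v^\top\Sigma\mathbf v=1$. Then $X$ is log-concave with mean zero and variance one. Such a variable has density at most $1$, and satisfies $\Pr[X\ge0]\ge1/e$ and $\Pr[|X|>x]\le e^{1-x}$ (Lovász & Vempala, 2007, Section 5). Consequently, for a universal constant $C$,

$$\Pr[X\ge\tfrac1{10}]>\tfrac14,\qquad\ln\mathbb Ee^{|X|/2}\le C,\qquad\ln\mathbb Ee^{aX}\le Ca^2\ \text{ for }|a|\le\tfrac14.\tag{10}$$

The first inequality implies $\mathbb EX_+\ge1/40$.

(a) Let $k=\mathrm{KL}(g'\|g)$, which we may assume is positive, and let $\mathbb E'$ denote expectation under $g'$. We use the variational inequality $\mathbb E'W\le k+\ln\mathbb Ee^W$.

Taking $W=\sqrt kX/4$ gives $\mathbb E'X\le(4+C/4)\sqrt k$. Maximizing over $\mathbf v$ proves the bound on the means.

Taking $W=|X|/2$ gives $\mathbb E'|X-\mathbb E'X|\le4(1+C)$. By the first inequality of (10), applied to $g'$, the standard deviation of $X$ under $g'$ is at most $160(1+C)$. Thus the covariance of $g'$ is at most $C_0^2\Sigma$ for $C_0=160(1+C)$, which proves the comparison of norms.

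(b) The set $\{\mathbb E[\chi(\mathbf Y)(\mathbf Y-\mathbf m(g))]:0\le\chi\le1\}$ is convex, and it is compact by weak-$*$ compactness. Its support function at $\mathbf v$ is $\mathbb EX_+\ge1/40$, so it contains $\mathcal E_g/40$. For $\mathbf b\ne\mathbf 0$, choose $\chi$ representing $\mathbf b/(40|\mathbf b|_g)$ and set $h=40|\mathbf b|_g(\chi-\mathbb E\chi)$. For $\mathbf b=\mathbf 0$, set $h=0$. ∎

**Lemma B.3.** Write $\mathbf m=\mathbf m(g)$ and $\mathbf m'=\mathbf m(g')$. Fix a subgradient $\nabla f(\mathbf m')$ and define

$$\phi(\mathbf z)=f(\mathbf m'+\mathbf z)-f(\mathbf m')-\langle\nabla f(\mathbf m'),\mathbf z\rangle,\qquad\theta=\int fg'-f(\mathbf m').$$

The function $\phi$ is convex, nonnegative and $2G$-Lipschitz, and $\phi(\mathbf 0)=0$. The mean of $\phi(\mathbf Y-\mathbf m')$ under $g'$ is $\theta$. Since $\mathbb E\boldsymbol\xi=\mathbf 0$, it suffices to prove $\mathbb E\phi(\boldsymbol\xi)\le\theta+4GR/T$.

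Let $A=\{\phi\le10\theta\}$, a closed convex set containing $\mathbf 0$. Markov's inequality gives $g'(\mathbf m'+A)\ge0.9$, and this also holds when $\theta=0$. Pinsker's inequality then gives $g(\mathbf m'+A)\ge0.8$.

It follows that $\mathbf m'+A\supseteq\mathbf m+\mathcal E_g/10$. Otherwise, a separating hyperplane and (10) would give $g(\mathbf m'+A)<3/4$. Lemma B.2(a) gives $|\mathbf m'-\mathbf m|_g\le C_0\sqrt\eta\le1/40$, so

$$\mathcal E_g/20\subseteq A.$$

By (2) and the bound on the densities, each $\mathbf Y_a$ lies outside $\mathbf m'+A+\omega\mathcal E_g$ with probability at most $e^{-\omega/\psi}=1/(JT)$. Also, $|\mathbf m'-\mathbb E\mathbf Y_a|_g\le1/20$. Hence, with probability at least $1-1/T$, every $a$ satisfies

$$\mathbf Y_a-\mathbb E\mathbf Y_a\in A+(\omega+\tfrac1{20})\mathcal E_g\subseteq(20\omega+2)A.$$

On this event, $\boldsymbol\xi\in\lambda J(20\omega+2)A=A/10$, and convexity gives $\phi(\boldsymbol\xi)\le\theta$. On its complement, $\|\boldsymbol\xi\|\le2R$ gives $\phi(\boldsymbol\xi)\le4GR$. ∎

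## D. Proof of Theorem 3.8

Fix the losses and omit them from the notation. Let $M=Je^\kappa$. Theorem 3.7 gives $P^L\le MQ$, and hence $|P^L-Q|\le MQ$. By the choice of $r$, the quantity $\beta$ in Lemma A.1 is at most $\epsilon/(8MT)$.

Define the ideal law

$$I_{\mathcal G}=\frac1TQ+\Big(1-\frac1T\Big)\sum_Lw_L(\mathcal G)P^L.$$

By Lemma A.1, $I_{\mathcal G}\le e^{\epsilon/2}I_{\mathcal G'}$ for neighboring graphs. The actual law $A_{\mathcal G}$ is obtained by replacing $P^L$ with $Q$ for each $L<\operatorname{diam}(\mathcal G)$. Therefore

$$|A_{\mathcal G}-I_{\mathcal G}|\le\beta MQ\le\beta MT\,I_{\mathcal G}\le\frac\epsilon8I_{\mathcal G}.$$

The same holds for $\mathcal G'$, so

$$A_{\mathcal G}\le e^{\epsilon/2}\,\frac{1+\epsilon/8}{1-\epsilon/8}\,A_{\mathcal G'}\le e^\epsilon A_{\mathcal G'}.$$

All learners play the same sequence, so this proves privacy.

The algorithm runs $Q$ with probability at most $1/T+\beta\le2/T$, which contributes at most $4nGR$ to the regret. Averaging the bound of Theorem 3.7 over $L$ with Lemma A.1, and multiplying by $n$, gives the remaining terms. ∎

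## E. Proof of Theorems 3.9 and 3.10

Let $\mathcal G'$ attain $D=D_r(\mathcal G)$, and suppose it differs from $\mathcal G$ in $k\le\min\{r,n^2/2\}$ edges. Performing all insertions before all deletions keeps every intermediate graph connected. Applying Definition 3.4 along this chain gives

$$\Pr\nolimits_{\mathcal G}[\,\cdot\,]\le e^{k\epsilon}\Pr\nolimits_{\mathcal G'}[\,\cdot\,]+\delta_k,\qquad\delta_k=ke^{k\epsilon}\delta.\tag{11}$$

Take two vertices at distance $D$ in $\mathcal G'$. Every vertex is at distance at least $D/2$ from one of them. So for one of the two, called $i$, there is a set $S$ of at least $n/2$ vertices at distance at least $\lceil D/2\rceil$ from $i$ in $\mathcal G'$.

Set $B=\min\{\lceil D/2\rceil,T\}$ and $Z=\lfloor T/B\rfloor\ge T/(2B)$. Then

$$B\sqrt Z\ge\tfrac12\sqrt{\min\{D,T\}\,T}.\tag{12}$$

Split the first $ZB$ rounds into $Z$ blocks of length $B$. Losses are zero outside $S$ and after the last block. Draw $\mathbf v_1,\dots,\mathbf v_Z$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. The adversary first uses $\mathbf v_z$ in block $z$.

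On $\mathcal G'$, no loss from block $z$ can affect learner $i$ within that block. Its decisions in block $z$ are thus functions of the seed and $\mathbf v_1,\dots,\mathbf v_{z-1}$. Inequality (11) holds for each value of the vectors, so it also holds for the joint law of the vectors and the decisions. In both proofs we bound the regret on $\mathcal G$ averaged over the vectors, and some fixed choice of them attains the bound.

### E.1. Oblivious Adversary

In block $z$, give every $j\in S$ the loss $-G\langle\mathbf v_z,\mathbf x\rangle$. Let $\bar{\mathbf x}_z$ be the average decision of learner $i$ in that block, and let $W=\sum_z\langle\mathbf v_z,\bar{\mathbf x}_z\rangle/R$. Then

$$R_{T,i}=|S|\,GRB\Big(\Big\|\sum_z\mathbf v_z\Big\|-W\Big).$$

Using $\|\cdot\|\ge\|\cdot\|_1/\sqrt d$ and Khintchine's inequality, we have $\mathbb E\|\sum_z\mathbf v_z\|\ge\sqrt{Z/2}$. On $\mathcal G'$, conditioning block by block and using $\cosh x\le e^{x^2/2}$ gives

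$$\mathbb E_{\mathcal G'}e^{aW}\le e^{a^2Z/(2d)}.$$

The hypotheses imply $k\epsilon\le d/16$ and $\delta_k\le n^2\sqrt\delta/2\le1/(16\sqrt T)$. By (11), the joint law on $\mathcal G$ can be written as $\mu_1+\mu_2$, where $\mu_1$ is at most $e^{k\epsilon}$ times the joint law on $\mathcal G'$ and $\mu_2$ has mass at most $\delta_k$. Apply Jensen's inequality to the variable that equals $W$ on the first part and $0$ on the second:

$$\exp\Big(a\int W\,d\mu_1\Big)\le e^{k\epsilon+a^2Z/(2d)}+\delta_k\le e^{d/8+a^2Z/(2d)}.$$

Taking $a=d/(2\sqrt Z)$ yields $\int W\,d\mu_1\le\sqrt Z/2$. Since $W\le Z\le T$, we also have $\int W\,d\mu_2\le\sqrt Z/16$. Thus

$$\mathbb E_{\mathcal G}[R_{T,i}]\ge\frac n2GRB\sqrt Z\Big(\frac1{\sqrt2}-\frac9{16}\Big)\ge\frac{nGR}{14}B\sqrt Z.$$

Together with (12), this proves Theorem 3.9. ∎

### E.2. Adaptive Adversary

Set $\mathbf s_0=\mathbf 0$. In round $t$ of block $z$, let $\Pi_t$ be the orthogonal projection onto the complement of $\operatorname{span}\{\mathbf x_i(t),\mathbf s_{z-1}\}$. Give every $j\in S$ the loss $-G\langle\Pi_t\mathbf v_z,\mathbf x\rangle$. With sums taken over the rounds of block $z$, define

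$$\mathbf s_z=\mathbf s_{z-1}+\sum_t\Pi_t\mathbf v_z,\qquad a_z=\frac1B\sum_t\langle\mathbf v_z,\Pi_t\mathbf v_z\rangle\in[0,1].$$

Learner $i$ always has zero loss, so $R_{T,i}=|S|GR\|\mathbf s_Z\|\ge0$. The increment $\mathbf s_z-\mathbf s_{z-1}$ is orthogonal to $\mathbf s_{z-1}$ and has norm at least $Ba_z$. Hence

$$\|\mathbf s_Z\|\ge B\sqrt{\sum\nolimits_za_z^2}\ge\frac B{\sqrt Z}\sum_za_z.$$

On $\mathcal G'$, the projections of block $z$ are determined by the seed and the earlier vectors. Each has rank at least $d-2$, so the conditional mean of $a_z$ is at least $(d-2)/d\ge1/3$. The Azuma–Hoeffding inequality gives

$$\Pr\nolimits_{\mathcal G'}\Big[\sum_za_z\le Z/6\Big]\le e^{-Z/18}.$$

Since $B\le n/2$, we have $Z\ge T/n\ge18(r\epsilon+1)$. By (11), the same event has probability at most $1/e+1/8<1/2$ on $\mathcal G$. It follows that $\mathbb E_{\mathcal G}[R_{T,i}]\ge nGRB\sqrt Z/24$. As $D\le T$, inequality (12) proves Theorem 3.10. ∎

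## F. Proof of Corollary 3.11

By Theorems 3.8 and 3.9, it suffices to estimate $D_r$ for each family. We always have $\operatorname{diam}(\mathcal G)\le D_r\le n-1$. Two further bounds hold for every graph.

**An upper bound.** This is an estimate of the kind studied by Chung & Garey (1984). Let $D=\operatorname{diam}(\mathcal G)$. Deleting at most $r$ edges splits a breadth-first tree into at most $r+1$ subtrees, each of diameter at most $2D$. A shortest path in the altered graph contains at most $2D+1$ vertices of each subtree. Therefore

$$D_r\le(r+1)(2D+1).\tag{13}$$

**A lower bound.** Let $\nu$ be the maximum degree. Remove $j\le n-1$ leaves, one after another, from a spanning tree. The remaining vertices stay connected. Delete all edges at the removed vertices, and attach these vertices as a pendant path. This uses at most $j(\nu+1)$ changes, so

$$D_r\ge\min\{n-1,\lfloor r/(\nu+1)\rfloor\}.\tag{14}$$

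**Complete graph.** Take a shortest path of length $D'$ in the altered graph. Every vertex is equal or adjacent to at most three vertices of this path, so at least $n(D'-2)/2$ edges are missing. Thus $D_r\le2+2r/n$. With (14), this gives $D_r=\Theta(\min\{n,1+r/n\})$.

**Bounded degree and logarithmic diameter.** Inequalities (13) and (14) give $D_r=\widetilde\Theta(\min\{n,1+r\})$.

**Spider.** Two edge changes move one leg to the end of the longest other leg. Repeating this gives $D_r\ge\min\{n-1,h(1+\lfloor r/2\rfloor)\}$. With (13), we obtain $D_r=\Theta(\min\{n,h(1+r)\})$.

Substituting $r=\lfloor d/(16\epsilon)\rfloor$ in the lower bound and $r=\widetilde O(d/\epsilon)$ in the upper bound completes the proof. ∎
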